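\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Tradeoff between rate and the size of cycle-free decoding neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study binary codes on Tanner graphs with arbitrary degrees and any number of punctured nodes. The channel is binary input, symmetric and memoryless, with capacity strictly between 0 and 1. We assume that the design rate is within $\epsilon$ of capacity and that density evolution succeeds on the graph. We ask how many channel outputs a cycle-free neighborhood must contain if message passing on it is to lower the entropy of the output at its root by a fixed amount, on average over the transmitted bits. For the erasure channel, the least possible number is $\exp(\Theta(1/\epsilon))$. For a general channel, it lies between $\exp(\Omega(\epsil on^{-1/15}))$ and $\exp(\epsilon^{-O(1)})$. The trees may have any shape, and may be chosen separately for each bit. When cycles are allowed, neighborhoods of size polynomial in $1/\epsilon$ are enough.
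\end{abstract}

\section{Introduction}
In \cite{grover}, building on an observation in \cite{etesami}, Grover showed that local success in decoding costs rate. If a neighborhood of $k$ outputs lowers the entropy of a typical output by $\tau$, then the gap $\epsilon$ to capacity is at least about $\tau/k$. He remarked that this bound is very loose. Later, Sahai and Grover \cite{sahai} obtained neighborhood sizes of about $1/\epsilon^2$ when the error probability vanishes with the gap, and related limits on local repair were found in \cite{mazumdar}. For unrestricted neighborhoods the answer is indeed polynomial: the inner blocks of a concatenated code \cite{forney} are neighborhoods of size $O(\epsilon^{-2}\log\frac1\epsilon)$.

The neighborhoods in \cite{grover}, however, come from density evolution. They are trees, and the arguments above make no use of this. How large must a neighborhood be if it has no cycles?

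One might expect a polynomial again. On the erasure channel (BEC), message passing on a tree evaluates a read-once formula, and such formulas have thresholds of width $\epsilon$ at polynomial size \cite{valiant}\cite{boppana}. Evidence in the other direction concerns depth. Following a conjecture in \cite{km}, Sason and Wiechman \cite{sw} proved that LDPC and accumulate-type ensembles need $\Omega(1/\epsilon)$ iterations on the BEC, under a condition on nodes of degree two. But a deep tree need not be large. A decoder may prune most branches, and punctured nodes can carry a message over a long path without weakening it. Punctured nodes already allow capacity to be achieved with bounded graph density \cite{psu}\cite{kasai}.

We show that they do not allow small trees. For every Tanner graph that is decodable under density evolution, with design rate within $\epsilon$ of capacity, the factor $1/k$ in the bound of \cite{grover} can be replaced by $1/\log k$ on the BEC, and by $1/\log^{15}k$ on any binary input symmetric channel, for fixed $\tau$. The first bound has the right order. In the second, only the power of the logarithm can be improved. The proof uses the potential function behind the matching condition \cite{mmu}\cite{kymp}. The new ingredient is a reference decoder which catches up with every tree of size $k$ in $O(\log k)$ phases, and which cannot make much progress in a phase without losing rate.

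Section \ref{sec:not} fixes the model and collects some facts about message densities. Section \ref{sec:lower} proves the bound on the rate. Section \ref{sec:upper} gives the constructions, and Section \ref{sec:disc} discusses what remains open.

\section{Notation and Definitions}
\label{sec:not}
The channel $W$ is binary input, symmetric and memoryless, with capacity $0<C<1$. Entropies are in bits. A Tanner graph has $N_{\rm var}$ binary variable nodes and $N_{\rm chk}$ nonempty parity checks. Of the variable nodes, $n$ are transmitted and the rest are punctured. The design rate is $R=(N_{\rm var}-N_{\rm chk})/n$.

We call the graph \emph{$\epsilon$-good} if $R\ge C-\epsilon$ and, after some number of iterations of density evolution on the graph, the entropies of the beliefs at all the variable nodes add up to at most $\epsilon n$. The number of iterations is unrestricted. For example, take an LDPC, protograph or multi-edge ensemble of design rate above $C-\epsilon$ whose beliefs converge to certainty. Its typical long graphs are $\epsilon$-good.

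A \emph{tree neighborhood} $T_v$ of a transmitted node $v$ is a subtree of the graph, rooted at $v$, which contains all the edges of each of its checks. Its \emph{size} is the number of transmitted nodes in it other than $v$. Belief propagation on $T_v$, without the output $Y_v$, gives an estimate of the bit $X_v$. The \emph{success} $\tau_v$ is the mutual information between $Y_v$ and this estimate, computed for uniform $X_v$. The graph has \emph{success $\tau$ at size $k$} if there are tree neighborhoods of size at most $k$ with $\frac1n\sum_v\tau_v\ge\tau$. We write $k^{(\tau)}(\epsilon)$ for the least such $k$ over all $\epsilon$-good graphs.

\subsection{Densities}
We use the standard calculus of symmetric densities \cite[Ch.~4]{mct}, \cite[Sec.~II]{kymp}. A density $x$ of a log likelihood ratio $L$ is determined by the law of $D=|\tanh(L/2)|$. We identify it with the function
\[
x(z)=\E\,(D-z)^+,\qquad 0\le z\le1 .
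\]
These are exactly the convex functions with slopes in $[-1,0]$ that vanish at $1$. The density $x$ is degraded with respect to $y$ if and only if $x\le y$ pointwise. Mixtures, pointwise maxima and monotone limits of densities are densities. The useless and perfect densities are denoted by $\zero$ and $\one$.

The variable and check operations are $\circledast$ and $\boxtimes$. They are bilinear, continuous and order preserving. Let $M_j(x)=\E D^{2j}$ and $M=M_1$, and let $I(x)=1-H(x)$ be the capacity of $x$. With $\alpha_j=1/(2j(2j-1)\ln2)$, which sum to one, we have $I=\sum_j\alpha_jM_j$ and $M_j(x\boxtimes y)=M_j(x)M_j(y)$. Also
\begin{equation}
\label{eq:dual}
\ip xy:=\sum_j\alpha_jM_j(x)M_j(y)=I(x\boxtimes y)=I(x)+I(y)-I(x\circledast y).
\end{equation}
If $T_v$ also denotes the density of the estimate from $T_v$, then $\tau_v=\ip W{T_v}$.

An \emph{increment} is a difference $f=\bar x-x$ of densities with $x\le\bar x$. Thus $0\le f(z)\le1-z$. All the operations above extend linearly to increments. Since $M_j(f)=\int_0^1 2j(2j-1)z^{2j-2}f(z)\,dz$, any two increments satisfy
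\begin{equation}
\label{eq:pair}
\tfrac12M(f)M(f')\le\ip f{f'}\le I(f).
\end{equation}
We measure increments in the norm
\[
\|f\|=\Big(\int_0^1\frac{f(z)^4}{(1-z^2)^3}\,dz\Big)^{1/4}.
\]
Let $g$ stand for either operation. Put $u(y)=M(y)$ if $g=\boxtimes$, and $u(y)=1-M(y)$ if $g=\circledast$. In both cases $u(y)=1$ means that $g(\cdot,y)$ is the identity.

\begin{lemma}
\label{lem:facts}
Let $f=\bar x-x$ be an increment and $y$ a density.
\begin{itemize}
\item[(a)] $\|f\|^4\le M(f)/2$ and $I(f)\le2\|f\|$. If $f\le F_1+F_2$, where $F_1\ge0$ and $F_2$ is an increment, then $\|f\|^4\le\|F_1\|^4+2M(F_2)$.
\item[(b)] $\|g(f,y)\|\le\sqrt{u(y)}\,\|f\|$.
\item[(c)] $(1-M(y))^2M(f)\le M(f\circledast y)\le2\sqrt{M(f)M(\bar x)}$.
\item[(d)] $u(g(x,y))\ge u(x)u(y)$ and $1-u(g(x,y))\ge u(x)(1-u(y))+u(y)(1-u(x))$.
\item[(e)] For erasure densities, $\|f\|^2=M(f)^2/2$ and $g(f,y)=u(y)f$.
\end{itemize}
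\end{lemma}
\begin{IEEEproof}
(a) Use $f\le1-z^2$, $M(f)=2\int f$, and $f^4\le F_1^4+4f^3F_2$. The bound on $I(f)=\frac1{\ln2}\int f/(1-z^2)$ is H\"older's inequality, with $\int(1-z^2)^{-1/3}\le\frac32$.

(b) A check operation with a message of fixed reliability $D$ sends $f(z)$ to $Df(z/D)$. This multiplies the norm by at most $D^{5/4}$. Now average, using $\E D^{5/4}\le\sqrt{M(y)}$. For the variable operation, put $z=\tanh(\lambda/2)$. Computing the Bayes risk for the prior $(1\pm z)/2$ in two ways gives
\[
\frac{1-|z|-x(|z|)}{\sqrt{1-z^2}}=\E_x\big[e^{-|\lambda+L|/2}e^{-L/2}\big].
\]
So $\circledast y$ convolves the function $\lambda\mapsto f(|z|)/\sqrt{1-z^2}$ with a measure of mass $\E_ye^{-L/2}=\E_y\sqrt{1-D^2}\le\sqrt{1-M(y)}$. The $L^4(d\lambda)$ norm of this function is $\sqrt2\|f\|$, and the claim follows.

(c), (d) Combining fixed reliabilities $a$ and $b$ at a variable node gives
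\[
M=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}=1-\frac{(1-a^2)(1-b^2)}{1-a^2b^2}=b^2+(1-b^2)^2\sum_{j\ge1}a^{2j}b^{2j-2}.
\]
The first two forms give (d) for $\circledast$, and (d) is immediate for $\boxtimes$. The term $j=1$ of the third form, with Jensen's inequality, gives the lower bound in (c). For the upper bound, $I(f\circledast y)\le I(f)$ by \eqref{eq:dual}, and $M_j(f)\le\min\{j(2j-1)M(f),M(\bar x)\}$. Hence
\[
M(f\circledast y)\le(2\ln2)I(f)\le\sum_{j\ge1}\min\{M(f),M(\bar x)/j^2\}\le2\sqrt{M(f)M(\bar x)} .
\]

(e) Here $f(z)=M(f)(1-z)$, and both claims are direct calculations.
\end{IEEEproof}

\section{An upper bound on the rate and a lower bound on the neighborhood size}
\label{sec:lower}
\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that an $\epsilon$-good graph has success $\tau>0$ at size $k\ge1$, and let $V=M(W)(1-M(W))$. Then
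\begin{equation}
\label{eq:mainbms}
\epsilon\ge\frac{c\,V^2\tau^{16}}{\log^{15}(2k/\tau)} .
\end{equation}
If $W$ is an erasure channel, then
\begin{equation}
\label{eq:mainbec}
\epsilon\ge\frac{c\,C(1-C)\,\tau^2}{\log(2k/\tau)} .
\end{equation}
\end{theorem}

We prove the two bounds together. Set $(p,s)=(16,2)$ for a general channel and $(p,s)=(2,1)$ for the BEC. In the latter case, every density below is an erasure density. All constants in $O(\cdot)$ in this section are absolute.

We first break the nodes into \emph{gates} with three ports. A variable node $v$ of degree $d\ge1$ becomes a tree of $d-1$ variable gates with one extra loose end. This end goes to a \emph{terminal}, whose \emph{source} $W_v$ is $W$ if $v$ is transmitted and $\zero$ otherwise. A check of degree $d\ge2$ becomes a tree of $d-2$ check gates, which is a plain wire if $d=2$. A check of degree one becomes a terminal with source $\one$. Isolated variable nodes have no success and contribute zero to the potential below.

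A \emph{state} assigns a density, called a message, to each direction of each wire. The \emph{fresh value} $\hat y$ of a message $y$ is the source if $y$ leaves a terminal. If $y$ leaves a gate, it is $g$ of the inputs at the other two ports. The state is \emph{admissible} if $y\le\hat y$ everywhere. We call $\hat y-y$ the \emph{pending} increment.

\subsection{Bound on the potential}
For a gate with inputs $x_1,x_2,x_3$, let $F=I(x_1\boxtimes x_2\boxtimes x_3)$ at a check gate, and $F=\sum_iI(x_i)-I(x_1\circledast x_2\circledast x_3)$ at a variable gate. Define
\[
B=\sum_{\rm gates}F+\sum_{\rm terminals}\ip{\text{source}}{\text{input}}-\sum_{\rm wires}\ip xy ,
\]
where $x$ and $y$ are the two messages on a wire. This is a form of the Bethe potential \cite{kymp}. It vanishes when all messages are $\zero$. By \eqref{eq:dual}, adding $\Delta$ to one message $x$ changes $B$ by
\begin{equation}
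\label{eq:dB}
\ip\Delta{\hat y-y},
\end{equation}
where $y$ is the opposite message.

\begin{lemma}
\label{lem:pot}
In an $\epsilon$-good graph, every admissible state has $B\le2\epsilon n$.
\end{lemma}
\begin{IEEEproof}
Replace the messages by their fresh values, one at a time in cyclic order. The state stays admissible, and $B$ does not decrease. The messages increase to a fixed point, which dominates every iterate of density evolution. It suffices to bound $B$ there.

Let $x_{vc}$ and $y_{cv}$ be the fixed point messages on the edges of the Tanner graph, and let $b_v$ be the beliefs. By \eqref{eq:dual}, the gates, terminal and inner wires of $v$ contribute $I(W_v)+\sum_cI(y_{cv})-I(b_v)$. All the nodes and wires of a check $c$, including its $d_c$ edges, have the same term $I(\boxtimes_vx_{vc})$, and the wires outnumber the nodes by $d_c-1$. So
\[
B=\sum_v\big(I(W_v)-I(b_v)\big)+\sum_c\Big[\sum_{v\in c}I(y_{cv})-(d_c-1)I(\boxtimes_vx_{vc})\Big].
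\]
Expand the bracket in moments. The coefficient of $\alpha_j$ is the probability of at most one failure in independent trials with success probabilities $M_j(x_{vc})$. The bracket is therefore at most one, and $B\le n(C-R)+\sum_vH(b_v)\le2\epsilon n$.
\end{IEEEproof}

\subsection{Bound on the success of a tree}
Different roots may use different subtrees behind the same edge, so the given trees need not come from one schedule. We compare all of them with one sequence of states, indexed by \emph{phases} $t=0,1,2,\ldots$. This reference decoder is only a device for the analysis.

To obtain state $0$, start with all messages $\zero$. Keep the messages leaving transmitted terminals at $\zero$, and update the others until nothing changes. Every message is now $\zero$ or $\one$, and nothing is pending at any gate. State $-1$ is the same as state $0$.

For $t\ge1$, every terminal sends its source. Consider a gate with inputs $x_i$ and outputs $y_i$, and put $\Delta_i=x_i^t-x_i^{t-1}$ and $u_i=u(x_i^{t-1})$. We require, for every ordering of the ports,
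\begin{equation}
\label{eq:dyn}
y_3^t=\max\big\{g(x_1^{t-1}+u_2\Delta_1,\;x_2^{t-1}),\ \ g(x_1^{t-1},\;x_2^{t-1}+u_1\Delta_2)\big\}.
\end{equation}
The right side is a density, is increasing and continuous in state $t$, and is at least $\hat y_3^{t-1}$. Iterating from state $t-1$ therefore converges to a solution, which we take as state $t$. It satisfies
\[
y^{t-1}\le\hat y^{t-1}\le y^t\le\hat y^t .
\]
In particular, all these states are admissible. Notice that an increment can cross any number of gates within a phase, as long as they do not weaken it.

A tree neighborhood computes its estimate by a \emph{formula}. A formula for a message $y$ is either $\zero$, or the source if $y$ leaves a terminal, or $g$ of formulas for the two other inputs if $y$ leaves a gate. Its size is the number of its leaves that are sources of transmitted terminals.

\begin{lemma}
\label{lem:dom}
If $T$ is a formula of size $k$ for $y$, then $r(T,t):=\|(T-y^t)^+\|\le k^2(2/3)^t$ for all $t\ge0$.
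\end{lemma}
\begin{IEEEproof}
If $k=0$, then $T\le y^0$. If $k\ge1$, the case $t=0$ and the case of a source are clear. We induct on the formula. Let $T=g(T_1,T_2)$ be a formula for $y_3$, where the sizes satisfy $k_1\ge k_2$. Put $U_i=\max\{T_i,x_i^{t-1}\}$, so that $T\le g(U_1,U_2)$. Using the first option in \eqref{eq:dyn} and bilinearity,
\[
T-y_3^t\le(1-u_2)\,g(U_1-x_1^{t-1},x_2^{t-1})+u_2\,g\big((T_1-x_1^t)^+,x_2^{t-1}\big)+g(U_1,U_2-x_2^{t-1}).
\]
For the middle term we used $U_1\le\max\{T_1,x_1^t\}$. By Lemma \ref{lem:facts}(b),
\begin{align*}
r(T,t)&\le\sqrt{u_2}\,\big[(1-u_2)r(T_1,t-1)+u_2r(T_1,t)\big]+r(T_2,t-1)\\
&\le(2/3)^t\Big[\frac{\sqrt{u_2}\,(3-u_2)}2\,k_1^2+\frac32k_2^2\Big]\le(2/3)^t(k_1+k_2)^2 .
\end{align*}
\end{IEEEproof}

\subsection{Bound on the pending increments}
Fix a gate and a phase $t$. Write
\[
P_i=\hat y_i^t-y_i^t,\qquad\mu_i=M(\Delta_i),\qquad\rho_i=M(P_i).
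\]
A prime denotes the same quantity in phase $t-1$. Define the \emph{weight} of a message $x$ in phase $t$ as
\[
\omega^t(x)=\big[M(x^{t-1})\,(1-M(x^t))\big]^s ,
\]
and put $\omega_i=\omega^t(x_i)$. The weight is small when the message is nearly useless or nearly perfect. All weights vanish in phase $1$.

The output $y_3^t$ lies between the first option in \eqref{eq:dyn} and $g(x_1^{t-1}+u_2\Delta_1,x_2^t)$. Therefore
\begin{equation}
\label{eq:P}
(1-u_2)\,g(\Delta_1,x_2^t)\le P_3\le(1-u_2)\,g(\Delta_1,x_2^{t-1})+g(x_1^t,\Delta_2).
\end{equation}
At a check gate, the left side gives $\rho_3\ge(1-M(x_2^{t-1}))M(x_2^t)\mu_1$. At a variable gate, it gives $\rho_3\ge M(x_2^{t-1})(1-M(x_2^t))^s\mu_1$, by Lemma \ref{lem:facts}(c) and (e). In either case, for every ordering of the ports,
\begin{equation}
\label{eq:rho}
\rho_3\ge\omega_2\mu_1 .
\end{equation}

By \eqref{eq:dB}, the potential rises when an increment meets a pending increment coming the other way. We record this at each gate by
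\[
L_t=\sum_{i=1}^3\mu_i(\rho_i+\rho_i'),\qquad L_0=0 .
\]
Let $e_v^t$ be the message entering the terminal of a transmitted node $v$.

\begin{lemma}
\label{lem:loss}
For every $\ell\ge1$, $\ \frac16\sum_{\rm gates}\sum_{t=1}^\ell L_t+\frac12\sum_v\ip W{e_v^1}\le2\epsilon n$.
\end{lemma}
\begin{IEEEproof}
Along the segment from state $t-1$ to state $t$, the potential is a cubic polynomial on $[0,1]$. Its increase is the average of its derivatives at the two ends, minus half its leading coefficient. By \eqref{eq:dB}, each gate contributes
\[
\frac12\sum_i\ip{\Delta_i}{P_i+P_i'}-\frac\kappa2,\qquad\kappa=\ip{\Delta_1}{g(\Delta_2,\Delta_3)} .
\]
Here $\kappa$ is symmetric in the ports, because $F$ is. Now $y_1^t-\hat y_1^{t-1}\le g(\Delta_2,x_3^{t-1})+g(x_2^{t-1},\Delta_3)$, so $P_1\ge g(\Delta_2,\Delta_3)$ pointwise. Hence $\kappa\le\ip{\Delta_i}{P_i}$ for each $i$. The contribution of the gate is thus at least $\frac13\sum_i\ip{\Delta_i}{P_i+P_i'}$, which is at least $L_t/6$ by \eqref{eq:pair}.

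A transmitted terminal contributes $\frac12\ip W{e_v^1-e_v^0}$ in phase $1$, and terminals contribute nothing otherwise. Applying \eqref{eq:dB} to the updates that produced state $0$ shows that $B\ge\sum_v\ip W{e_v^0}$ in that state. Add these bounds and use Lemma \ref{lem:pot}.
\end{IEEEproof}

\subsection{Bound on the progress in each phase}
Put $\Phi(f)=\|f\|^p$. By Lemma \ref{lem:facts}(a) and (e), whenever $f$, $f'$ and $f+f'$ are increments,
\begin{equation}
\label{eq:Phi}
\Phi(f)\le M(f),\qquad\Phi(f+f')\le\Phi(f)+8M(f').
\end{equation}
Define the \emph{energy} of a message $x$, whose opposite message is $y$, as
\[
\mathcal E(x)=\sum_{t=1}^\ell\omega^t(y)\,\Phi(x^t-x^{t-1}).
\]
The next lemma is the main step. It says that a gate can create energy only by raising the potential. The coefficient of the incoming energy is exactly one, and this is why the number of gates will not matter.

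\begin{lemma}
\label{lem:energy}
At every gate, $\sum_i\mathcal E(y_i)\le\sum_i\mathcal E(x_i)+O\big(\sum_{t=1}^\ell L_t\big)$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: one output in one phase.} Let $A=y_3^t-\hat y_3^{t-1}$. The output increment is $G=y_3^t-y_3^{t-1}=A+P_3'$. Put $\nu_i=\mu_i+\mu_i'\le1$ and
\[
Q=u_2^{2s+1}\Phi(\Delta_1)+u_1^{2s+1}\Phi(\Delta_2),\qquad
J=u_2^{2s}(1-u_2)\Phi(\Delta_1)+u_1^{2s}(1-u_1)\Phi(\Delta_2).
\]
We claim that
\begin{equation}
\label{eq:mix}
\Phi(G)\le Q+J'+O(\nu_1\nu_2),\qquad\Phi(A)\le Q+O(\mu_1\mu_2).
\end{equation}
By symmetry, assume $\nu_2\le\nu_1$. From \eqref{eq:dyn} and \eqref{eq:P}, $G\le F_1+F_2$, where
\[
F_1=u_2\,g(\Delta_1,x_2^{t-1})+(1-u_2')\,g(\Delta_1',x_2^{t-2}),\qquad F_2=g(x_1^{t-1},\Delta_2+\Delta_2').
\]
Let $\bar u=\max\{u_2,u_2'\}$ and $S=u_2\|\Delta_1\|+(1-u_2')\|\Delta_1'\|$. We first show that
\begin{equation}
\label{eq:S}
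\Phi(G)\le\bar u^{2s}S^p+O(\nu_1\nu_2).
\end{equation}
On the BEC, Lemma \ref{lem:facts}(e) gives $\|G\|\le\bar uS+\nu_2$ and $S\le\nu_1$, and \eqref{eq:S} follows.

For a general channel, let $a=\|F_1\|^4$ and $b=M(F_2)$. Lemma \ref{lem:facts}(a) and (b) give $a\le\bar u^2S^4=O(\nu_1)$ and
\[
\Phi(G)\le(a+2b)^4=a^4+O(a^3b+b^4).
\]
At a check gate, $b\le\nu_2$. At a variable gate, $M(x_2^t)=1-\bar u+\nu_2$, and Lemma \ref{lem:facts}(c) applies. In both cases $b\le2\nu_2+2\sqrt{\nu_2(1-\bar u)}$. Thus $b^4=O(\nu_2^2)$. By the inequality of arithmetic and geometric means, the term $O(a^3b)$ is at most $(1-\bar u)a^4+O(a^2\nu_2)$. Since $(2-\bar u)\bar u^8\le\bar u^4$, we again get \eqref{eq:S}.

By convexity, $S^p\le(1+u_2-u_2')^{p-1}\big[u_2\Phi(\Delta_1)+(1-u_2')\Phi(\Delta_1')\big]$. The bracket is at most $\nu_1$, and $|u_2-u_2'|\le\nu_2$. So dropping the first factor, and replacing $\bar u$ by $u_2$ or $u_2'$, costs $O(\nu_1\nu_2)$. This proves the first half of \eqref{eq:mix}. The second half is the same argument with $\Delta_i'=0$ and $u_i'=u_i$.

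\emph{Step 2: summing over phases.} Let $\underline\omega=\min\{\omega_3,\omega_3'\}$. Then $\omega_3-\underline\omega\le2\mu_3'$. By \eqref{eq:Phi},
\[
\omega_3\Phi(G)\le\underline\omega\,\Phi(G)+(\omega_3-\underline\omega)\Phi(A)+16\mu_3'\rho_3' .
\]
By \eqref{eq:rho}, $\omega_3\mu_1\mu_2\le\mu_1\rho_1$ and $\underline\omega\,\nu_1\nu_2\le\mu_1\rho_1+\mu_1\rho_1'+\mu_2\rho_2'+\mu_1'\rho_1'$. Hence \eqref{eq:mix} gives
\[
\omega_3\Phi(G)\le\omega_3Q+\omega_3'J'+O(L_t+L_{t-1}).
\]
Sum this over $t\le\ell$ and over the three outputs. Since $Q+J=u_2^{2s}\Phi(\Delta_1)+u_1^{2s}\Phi(\Delta_2)$,
\begin{equation}
\label{eq:out}
\sum_i\mathcal E(y_i)\le\sum_{t=1}^\ell\Big(\sum_{\rm cyclic}\big(\omega_3u_2^{2s}+\omega_2u_3^{2s}\big)\Phi(\Delta_1)+O(L_t)\Big).
\end{equation}

\emph{Step 3: comparing weights.} Apply Lemma \ref{lem:facts}(d) at times $t-1$ and $t$. For either kind of gate, it gives
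\[
M(\hat y_1^{t-1})\,(1-M(\hat y_1^t))\ge\omega_3^{1/s}\,u_2\,u(x_2^t)+\omega_2^{1/s}\,u_3\,u(x_3^t).
\]
Raise this to the power $s$, and use $u(x_i^t)\ge u_i-\mu_i$ and \eqref{eq:rho}. Since $M(y_1^{t-1})=M(\hat y_1^{t-1})-\rho_1'$ and $y_1^t\le\hat y_1^t$, we obtain
\[
\omega_3u_2^{2s}+\omega_2u_3^{2s}\le\omega^t(y_1)+4\rho_1+2\rho_1' .
\]
Substitute this in \eqref{eq:out}. As $\Phi(\Delta_1)\le\mu_1$, the last two terms contribute $O(L_t)$.
\end{IEEEproof}

\subsection{Bound on the gap to capacity}
We now prove Theorem \ref{thm:lower}. We may assume $\epsilon\le\tau/16$, since otherwise both bounds hold with $c=1/16$. Let $\ell$ be the least integer with $k^2(2/3)^\ell\le\tau/8$. Then $\ell=O(\log(2k/\tau))$.

Sum Lemma \ref{lem:energy} over the gates. The energies of messages between two gates cancel. A message leaving a terminal has no energy, because it changes only in phase $1$. The message opposite to $e_v$ has weight $V^s$ in every phase $t\ge2$. So Lemma \ref{lem:loss} gives
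\begin{equation}
\label{eq:slow}
V^s\sum_v\sum_{t=2}^\ell\|e_v^t-e_v^{t-1}\|^p=O(\epsilon n).
\end{equation}
On the other hand, Lemma \ref{lem:dom}, \eqref{eq:pair} and Lemma \ref{lem:facts}(a) give
\[
\tau_v\le\ip W{e_v^1}+2\sum_{t=2}^\ell\|e_v^t-e_v^{t-1}\|+\frac\tau4 .
\]
By Lemma \ref{lem:loss}, the first term has average at most $4\epsilon\le\tau/4$. Therefore the norms in \eqref{eq:slow} add up to at least $n\tau/4$. There are fewer than $n\ell$ of them, so convexity gives
\[
V^s\,n\ell\Big(\frac\tau{4\ell}\Big)^p=O(\epsilon n).
\]
This is \eqref{eq:mainbms} for $(p,s)=(16,2)$, and \eqref{eq:mainbec} for $(p,s)=(2,1)$. \hfill$\blacksquare$

\section{Codes for which exponentially large trees suffice}
\label{sec:upper}
\begin{theorem}
\label{thm:upper}
Fix $W$ and $0<\tau<C$, and let $\epsilon\to0$. If $W$ is an erasure channel, then $\log k^{(\tau)}(\epsilon)=\Theta(1/\epsilon)$. In general, $\Omega(\epsilon^{-1/15})\le\log k^{(\tau)}(\epsilon)\le\epsilon^{-O(1)}$.
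\end{theorem}

The lower bounds are Theorem \ref{thm:lower}. The upper bounds use known codes.

\subsection{The erasure channel}
We use an LDGM ensemble with Luby's soliton distribution \cite{luby}. Take $K$ punctured bits. Let $\beta_1=\epsilon$, and $\beta_d=1/(d(d-1))$ for $2\le d\le d_{\max}$. For each $d$, transmit $\lfloor K\beta_d/C\rfloor$ parities of $d$ randomly chosen punctured bits. The design rate is at least $C/(1+\epsilon)\ge C-\epsilon$.

As $K\to\infty$, averages over neighborhoods of bounded depth converge in probability to their values on the usual Poisson tree \cite{mct}. As $d_{\max}\to\infty$, the probability that a punctured bit is known evolves by
\[
\xi\mapsto1-\exp\Big(-\epsilon-\sum_{j\ge1}\xi^j/j\Big)=1-e^{-\epsilon}(1-\xi).
\]
The iterates tend to $1$, and then so does the fraction of transmitted bits that are known. So the graph is $\epsilon$-good with high probability when $d_{\max}$, and then $K$, is large.

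The degrees grow as $\epsilon\to0$, so we prune the neighborhoods. A tree of \emph{level} $l$ at a punctured bit keeps each child check that has $j<l$ other punctured bits. It uses trees of level $l-j$ at those bits. Take $d_{\max}\ge l$. The probability $\xi_l$ that the tree determines its root, and its expected size $k_l$, satisfy
\[
-\ln(1-\xi_l)=\epsilon+\sum_{j=1}^{l-1}\frac{\xi_{l-j}^{\,j}}j,\qquad
k_l=\frac1C\Big[\epsilon+\sum_{j=1}^{l-1}\Big(\frac1j+k_{l-j}\Big)\Big].
\]
By induction, $k_l+1\le(1+1/C)^l$.

Fix $\xi_*<1$ and let $\eta=\epsilon(1-\xi_*)^2$. We claim that $\xi_l\ge\eta l$ whenever $\eta l\le\xi_*$. Put $a=\eta l$. Convexity gives $((a-\eta j)^+)^j\ge a^j-\eta j^2a^{j-1}$ for all $j\ge1$. So, by induction,
\[
-\ln(1-\xi_l)\ge\epsilon-\ln(1-a)-\frac\eta{(1-a)^2}\ge-\ln(1-a),
\]
which proves the claim.

Now take $l=\lfloor\xi_*/\eta\rfloor$. For a transmitted parity of at most $d_0$ bits, use trees of level $l$ at those bits. Use the trivial neighborhood if the parity has more than $d_0$ bits, or if the resulting size exceeds $k=d_0^2(1+1/C)^l$. Each exception has probability at most $1/d_0$. The average success is at least $C\big((\xi_*-\eta)^{d_0}-2/d_0\big)$. For small $\epsilon$ this exceeds $\tau$, with $d_0$ and $\xi_*$ depending only on $C$ and $\tau$. Finally, $\log k=O(1/\epsilon)$.

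\subsection{Generalization to other channels}
We use polar codes \cite{arikan}, with the hard decisions replaced by a few extra checks. Let $Z$ be the Bhattacharyya parameter. It is multiplicative under $\circledast$, both $Z$ and $H$ are subadditive under $\boxtimes$, and $H\le Z\le\sqrt H$ \cite{mct}. We need the following result \cite{gx}\cite{hau}. For fixed $W$ and small $\delta$, there is $h=O(\log\frac1\delta)$ such that a fraction at least $C-\delta$ of the $2^h$ synthetic channels at depth $h$ have $Z\le\delta$. Call these channels reliable.

Let $b=\lceil6/\epsilon\rceil$ and $\delta=1/(8b^4)$. Place $b2^h$ transmitted bits at the root of the polarization tree. At each inner node, pair the bits. For each pair $(X,X')$, create a punctured bit $X+X'$ in the first child and a punctured copy of $X'$ in the second, each defined by one check. Every leaf then has $b$ bits. At a reliable leaf, add three checks, each on all $b$ bits. At any other leaf, put a check of degree one on each bit. The design rate is at least $C-\delta-3/b\ge C-\epsilon$.

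Run density evolution in the order of successive cancellation, and put $\zeta=\delta4^{-h}$. We show by induction that each leaf returns messages of entropy at most $\zeta$. This is clear for unreliable leaves. If it holds for the earlier leaves, every message returned from a finished subtree has entropy at most $2^h\zeta$. By \eqref{eq:dual}, neither operation increases $I$ of an increment. So the capacity lost relative to the ideal synthetic channel at most doubles at each level, and gains an additional $2^h\zeta$. At a leaf, the loss is at most $4^h\zeta=\delta$.

The inputs of a reliable leaf thus have $Z\le\sqrt{2\delta}=1/(2b^2)$. Iterating on its three checks gives $Z_{i+1}\le(bZ_i)^2$ for the messages to the checks. Hence $Z_i\le b^{-2}2^{-2^i}$, and $O(\log\log\frac1\zeta)$ iterations complete the induction.

The whole schedule takes $l=\epsilon^{-O(1)}$ rounds, and $l$ parallel iterations do at least as well. Afterwards, the extrinsic estimate of each of the $(h+1)n$ bits has entropy at most $2^h\zeta$. Take a lift of the graph with girth greater than $4l$. It has the same design rate and density evolution, so it is $\epsilon$-good. Its neighborhoods after $l$ iterations are trees of size at most $(4b)^{l+1}$, with success at least $C-\delta$. This completes the proof of Theorem \ref{thm:upper}. \hfill$\blacksquare$

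\section{Discussions and Conclusions}
\label{sec:disc}
Near capacity, a fixed success in decoding is available from polynomially many outputs. On an $\epsilon$-good graph, it is not available from polynomially many outputs arranged in a tree. A single tree can have a sharp enough threshold. The obstruction appears when a constant fraction of the bits have such trees in one graph.

Since a tree neighborhood has fewer than $n$ outputs, Theorem \ref{thm:lower} also bounds the block length. On the BEC, an $\epsilon$-good graph must have length $\exp(\Omega(1/\epsilon))$ before cycle-free neighborhoods can give a fixed success. At shorter lengths, message passing that achieves such a success has to use neighborhoods with cycles, whatever its fixed schedule.

We have not determined the exponent for channels other than the BEC. We expect that $1/15$ can be replaced by $1$. The loss comes from keeping only the first moment in \eqref{eq:pair}, which led us to a large power $p$.

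The hypotheses also leave some questions. We use the design rate and decodability under density evolution, while the argument of \cite{grover} needs only the true rate and reliable optimal decoding. Graphs with many redundant checks are therefore not covered. Neither are nodes that decode a large component code in one step, nor success measured only on punctured information bits. It would be interesting to know whether redundant parity checks can bring the size of the trees down to a polynomial.

\begin{thebibliography}{99}
\bibitem{grover} P.~Grover. Tradeoff between decoding complexity and rate for codes on graphs. arXiv:cs/0702073, 2007.
\bibitem{etesami} O.~Etesami and A.~Shokrollahi. Raptor codes on binary memoryless symmetric channels. \emph{IEEE Trans. Inf. Theory}, 52(5), 2006.
\bibitem{sahai} A.~Sahai and P.~Grover. The price of certainty: ``waterslide curves'' and the gap to capacity. arXiv:0801.0352, 2008.
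\bibitem{mazumdar} A.~Mazumdar, V.~Chandar, and G.~W. Wornell. Update-efficiency and local repairability limits for capacity approaching codes. arXiv:1305.3224, 2013.
\bibitem{forney} G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{valiant} L.~G. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 5(3), 1984.
\bibitem{boppana} R.~B. Boppana. Amplification of probabilistic Boolean formulas. In \emph{Proc. FOCS}, 1985.
\bibitem{km} A.~Khandekar and R.~J. McEliece. On the complexity of reliable communication on the erasure channel. In \emph{Proc. ISIT}, 2001.
\bibitem{sw} I.~Sason and G.~Wiechman. Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel. \emph{IEEE Trans. Inf. Theory}, 55(6), 2009.
\bibitem{psu} H.~D. Pfister, I.~Sason, and R.~Urbanke. Capacity-achieving ensembles for the binary erasure channel with bounded complexity. \emph{IEEE Trans. Inf. Theory}, 51(7), 2005.
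\bibitem{kasai} K.~Kasai. Spatially coupled MacKay--Neal codes achieve capacity on BMS channels at fixed degrees. arXiv:2609.15526, 2026.
\bibitem{mmu} C.~M\'easson, A.~Montanari, and R.~Urbanke. Why we can not surpass capacity: the matching condition. arXiv:cs/0510045, 2005.
\bibitem{kymp} S.~Kumar, A.~J. Young, N.~Macris, and H.~D. Pfister. Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels. arXiv:1309.7543, 2013.
\bibitem{mct} T.~Richardson and R.~Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{luby} M.~Luby. LT codes. In \emph{Proc. FOCS}, 2002.
\bibitem{arikan} E.~Ar{\i}kan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inf. Theory}, 55(7), 2009.
\bibitem{gx} V.~Guruswami and P.~Xia. Polar codes: speed of polarization and polynomial gap to capacity. \emph{IEEE Trans. Inf. Theory}, 61(1), 2015.
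\bibitem{hau} S.~H. Hassani, K.~Alishahi, and R.~Urbanke. Finite-length scaling for polar codes. \emph{IEEE Trans. Inf. Theory}, 60(10), 2014.
\end{thebibliography}

\end{document}
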